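# On a short proof of the minimax rate in a functional linear model with noisy observations of the regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider functional linear regression when the regressor is seen only through a panel of $L$ noisy copies. We give a short proof of the result of Bereswill and Johannes [2011] that a thresholded projection estimator attains the minimax rate for a weighted risk over ellipsoids. The proof removes one estimating equation at a time and needs no bound on the estimated covariance matrix or its inverse. It also dispenses with their balance and growth assumptions. Our estimator differs from theirs, and a change is unavoidable. Their balance assumption cannot hold as printed, and once it is repaired, the risk of their estimator can diverge.

## 1. Introduction

Many statistical problems relate a real response $Y$ to a random function $X$ (see Ramsay and Silverman [2005]). Let $X$ take values in an infinite dimensional separable Hilbert space $\mathbb H$ with orthonormal basis $\{\psi_j\}_{j\ge1}$, and let
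$$Y=\langle\beta,X\rangle+\sigma\varepsilon,\qquad\sigma>0.\tag{1a}$$
Instead of $X$ one observes the panel
$$Z_{j,\ell}=\langle X,\psi_j\rangle+\varsigma\,\xi_{j,\ell},\qquad\varsigma\ge0,\quad j\ge1,\quad\ell=1,\dots,L.\tag{1b}$$
The task is to estimate $\beta$ from $n$ independent copies of $(Y,Z)$.

For an observed regressor, minimax rates were obtained by Hall and Horowitz [2007] and Cardot and Johannes [2010]. For model (1a)–(1b), Bereswill and Johannes [2011] state a lower bound in terms of $n$ and $L$, and a matching upper bound for a thresholded projection estimator. Their proofs are deferred to a technical report. We have not been able to consult that report or the journal article (Bereswill and Johannes [2013]), so our remarks on their statements concern the 2011 text. Recently, Yan and Yao [2026] obtained rates of the same form for a ridge estimator, under prediction loss and with noisy point evaluations of $X$.

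The usual route to an upper bound is to show that an estimated matrix is close enough to its mean to be inverted, and then to treat the exceptional event. In Cardot and Johannes [2010], where there is no measurement error, this already involves moments of order at least 16 and three growth conditions on the dimension. The non-asymptotic bounds for instrumental variables of Xia et al. [2024] also involve such a matrix deviation.

Our objective is to remove this step. We use one half of the panel as an instrument for the other half, which gives $k$ linear equations in $k$ unknowns. Let $h$ be the error of their solution. Any $k-1$ of the equations confine $(1,h)$ to a plane, and the noise in the remaining equation can be made independent of that plane. Each ratio $h_j^2/(1+\|h\|^2)$ is therefore controlled by a two-dimensional Gaussian vector, however ill-conditioned the system is. A threshold on the norm of the solution then removes the denominator.

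Several ingredients are borrowed. Using a replicate as an instrument is classical (see Fuller [1987], and Johannes [2016] for functional instruments). The normalisation is in the spirit of Anderson and Rubin [1949]. Conditioning on all rows but one is a standard device for random matrices (see Rudelson and Vershynin [2008]). Lemma 1 is in substance due to Cardot and Johannes [2010], although we prove it without the Heinz inequality. The lower bound uses Assouad's cube, as theirs does.

Section 2 gives the assumptions and the rate. Section 3 states both bounds and explains why the original estimator has to be changed. All proofs are in Section 4.

## 2. Background to the minimax problem

We work in the setting of Bereswill and Johannes [2011]. The errors $\varepsilon$ and $\xi_{j,\ell}$ are independent and standard normal. The regressor $X$ is independent of them and centred Gaussian, with a strictly positive nuclear covariance operator $\Gamma$. For a positive sequence $w$, write $\|f\|_w^2:=\sum_jw_j\langle f,\psi_j\rangle^2$. The loss is $\|\cdot\|_\omega^2$, and for $\rho>0$ and $d\ge1$ the parameter classes are
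$$\mathcal F_\gamma^\rho:=\{\beta:\|\beta\|_\gamma^2\le\rho\},\qquad\mathcal N_\lambda^d:=\{\Gamma:\ d^{-1}\|f\|_\lambda\le\|\Gamma f\|\le d\|f\|_\lambda\ \text{ for all }f\in\mathbb H\}.$$

**ASSUMPTION (A.1).** *The sequences $\omega,\gamma,\lambda$ are strictly positive with first term $1$. The sequence $\gamma$ is non-decreasing, the sequences $\omega/\gamma$, $\lambda$ and $\lambda/\omega$ are non-increasing, and $\sum_j\lambda_j^{1/2}<\infty$.*

Put $\kappa_j:=\lambda_j^{1/2}$, $\tau:=\varsigma^2/L$ and
$$\theta_m:=\frac{\omega_m}{\gamma_m},\qquad v_j:=\frac1{n\kappa_j}+\frac{\tau}{n\lambda_j},\qquad V_m:=\sum_{j=1}^m\omega_jv_j.$$
We shall show that the minimax rate is
$$r:=r_{n,L,\varsigma}:=\sup_{m\ge1}\min(\theta_m,V_m)\in(0,1].\tag{2}$$

To compare with the original rate, split $V_m=V_m'+V_m''$ according to the two terms of $v_j$. Bereswill and Johannes use
$$\delta^*:=\min_{m\ge1}\max(\theta_m,V_m',V_m''),$$
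attained at $m^*$. Their Assumption A.2 is
$$\inf_{n,L\ge1}\ \min(\theta_{m^*},V'_{m^*},V''_{m^*})/\delta^*>0.$$
This never holds. For $n=1$ and $L\ge\varsigma^2$ we have $m^*=1$, and the ratio equals $\varsigma^2/L$, which tends to zero. Read literally, both of their theorems are therefore vacuous. Their examples, in which $L$ may be fixed, call for the following weaker condition, which balances the bias against the larger variance term only.

**ASSUMPTION (A.2′).** *$\Delta:=\inf_{n,L\ge1}\min\{\theta_{m^*},\max(V'_{m^*},V''_{m^*})\}/\delta^*>0$.*

We have $\theta_m\le\delta^*$ for $m\ge m^*$, and $V_m\le2\delta^*$ for $m\le m^*$. Together with the choice $m=m^*$ in (2), this gives
$$r\le2\delta^*\quad\text{always},\qquad r\ge\Delta\,\delta^*\quad\text{under A.2′}.\tag{3}$$

**Examples of rates.** Fix $\varsigma>0$ and let $\omega_j=j^{2s}$ and $\gamma_j=j^{2p}$, with $p>\max(s,0)$. We write $\sim$ for equality up to constant factors.

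(*p-p*) If $\lambda_j=j^{-2a}$ with $a>1$ and $2s+a>-1$, then
$$r\sim\max\big(n^{-2(p-s)/(2p+a+1)},\ (Ln)^{-2(p-s)/(2p+2a+1)}\big).$$

(*p-e*) If $\lambda_j=\exp(1-j^{2a})$ with $a>0$ and $s\ge0$, then $r\sim(\log n)^{-(p-s)/a}$ for $n\ge2$.

## 3. The minimax rate under noisy observations of the regressor

**THEOREM (Lower bound).** *Under Assumption A.1 there is $c>0$, depending only on $\sigma^2,\varsigma^2,\rho,d$, such that for all $n,L\ge1$*
$$\inf_{\check\beta}\ \inf_{\Gamma\in\mathcal N_\lambda^d}\ \sup_{\beta\in\mathcal F_\gamma^\rho}\mathbb E\|\check\beta-\beta\|_\omega^2\ \ge\ c\,r.$$
*If A.2′ also holds, the right-hand side is at least $c\Delta\delta^*$.*

For the upper bound, identify $\mathbb R^k$ with the span of $\psi_1,\dots,\psi_k$. Let $L\ge2$ and $\ell_0:=\lfloor L/2\rfloor\ge L/3$. Define $W,U\in\mathbb R^k$ by
$$W_j:=\frac1{\ell_0}\sum_{\ell=1}^{\ell_0}Z_{j,\ell},\qquad U_j:=\frac1{\ell_0}\sum_{\ell=\ell_0+1}^{2\ell_0}Z_{j,\ell}.$$
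Set $\hat\beta_0:=0$. For $1\le k\le n$, the projection estimator $\hat\beta_k\in\mathbb R^k$ solves
$$\sum_{i=1}^nW^{(i)}\big(Y^{(i)}-U^{(i)\top}\hat\beta_k\big)=0.\tag{4}$$
The matrix $\sum_iW^{(i)}U^{(i)\top}$ is almost surely non-singular. Indeed, its determinant is a polynomial in the errors and the first $k$ coefficients of the $X^{(i)}$. These variables have a joint density, and setting the errors to zero shows that the polynomial does not vanish identically.

We use the dimensions $k_t:=\#\{j:\theta_j>2^tr\}$ for integers $t\ge3$. If $\theta_k>2^tr$, then $V_k\le r$ by (2), while $\omega_j\ge\theta_j>2^tr$ and $v_j\ge1/n$ for all $j\le k$. Hence, with $V_0:=0$,
$$k_t\le2^{-t}n,\qquad V_{k_t}\le r,\qquad\theta_{k_t+1}\le2^tr,\qquad\omega_j\ge2^tr\ \text{ for }j\le k_t.\tag{5}$$
The final estimator is
$$\hat\beta:=\hat\beta_{k_{\hat t}},\qquad\hat t:=\text{the smallest minimiser over }t\ge3\text{ of }\ 2^t\big(1+\|\hat\beta_{k_t}\|^2\big).\tag{6}$$
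In other words, we keep the first projection estimator for which $1+\|\hat\beta_{k_t}\|^2$ does not exceed the threshold $\min_{t'>t}2^{t'-t}(1+\|\hat\beta_{k_{t'}}\|^2)$. Like the original estimator, $\hat\beta$ uses $\omega,\gamma,\lambda,\varsigma$ but not $\sigma,\rho,d$.

**THEOREM (Upper bound).** *Under Assumption A.1 there is $C>0$, depending only on $\sigma^2,\varsigma^2,\rho,d$, such that for all $n\ge1$ and $L\ge2$*
$$\sup_{\Gamma\in\mathcal N_\lambda^d}\ \sup_{\beta\in\mathcal F_\gamma^\rho}\mathbb E\|\hat\beta-\beta\|_\omega^2\ \le\ C\,r\ \le\ 2C\,\delta^*.$$

Thus $r$ is the minimax rate under A.1 alone, and so is $\delta^*$ when A.2′ also holds. The condition $\sup_mm^4\lambda_m/\gamma_m<\infty$ of the original upper bound is not needed.

**The original estimator.** Let $m=m^*$ and $Z_\ell:=(Z_{j,\ell})_{j\le m}$. Bereswill and Johannes [2011, (6)–(7)] put
$$\hat G:=\frac1{nL(L-1)}\sum_i\sum_{\ell\ne\ell'}Z_\ell^{(i)}Z_{\ell'}^{(i)\top},\qquad\hat g:=\frac1{nL}\sum_i\sum_\ell Y^{(i)}Z_\ell^{(i)}.$$
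Their estimator is $\tilde\beta:=\hat G^{-1}\hat g$ if $\hat G$ is invertible with spectral norm $\|\hat G^{-1}\|\le n$, and $\tilde\beta:=0$ otherwise. We do not prove the upper bound for $\tilde\beta$ under A.2′, because it is false, even within example (*p-e*).

**PROPOSITION (Counterexample).** *Let $\omega_j=1$, $\gamma_j=j^{1/2}$, $\lambda_j=e^{1-j}$ and $\sigma=\varsigma=1$. Then A.1, A.2′ and $\sup_mm^4\lambda_m/\gamma_m<\infty$ hold. Yet for $L=2$, $\beta=0$ and $\Gamma\psi_j=\kappa_j\psi_j$, we have $\mathbb E\|\tilde\beta-\beta\|_\omega^2\to\infty$ as $n\to\infty$.*

The proofs of the two theorems do not use this proposition.

## 4. Proofs

Constants $c,C$ depend only on $\sigma^2,\varsigma^2,\rho,d$ and may change from line to line. The order of quadratic forms is written $\preceq$. We use freely that $\|\beta\|^2\le\rho$, $\|\Gamma\|\le d$ and $\|\Gamma\psi_j\|\le d\kappa_j$.

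### Proof of the lower bound

Fix $\Gamma$, $\check\beta$ and $m$. Put $u_j^2:=\rho v_j\min(1,\theta_m/V_m)$ and consider the $2^m$ slopes $\sum_{j\le m}\pm u_j\psi_j$. They lie in $\mathcal F_\gamma^\rho$, because
$$\theta_m\sum_{j\le m}\gamma_ju_j^2\le\sum_{j\le m}\omega_ju_j^2=\rho\min(\theta_m,V_m).\tag{7}$$

The law of $Z$ does not depend on $\beta$. Conditioning coordinatewise in an eigenbasis of $\Gamma$ shows that $X$ given $Z$ is Gaussian with covariance $B:=\tau\Gamma(\Gamma+\tau)^{-1}$. Its conditional mean $\tilde X$ has covariance $A:=\Gamma^2(\Gamma+\tau)^{-1}$. (For $\tau=0$, read $B=0$ and $A=\Gamma$.) Hence $Y$ given $Z$ is normal with mean $\langle\beta,\tilde X\rangle$ and variance $\sigma_\beta^2:=\sigma^2+\langle B\beta,\beta\rangle$.

Comparing eigenvalues gives $A\preceq\Gamma$, $\tau A\preceq\Gamma^2$ and $B^2\preceq\tau A$. With $A_j:=\langle A\psi_j,\psi_j\rangle$ it follows that
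$$nv_jA_j\le d+d^2,\qquad\|B\psi_j\|^2\le\varsigma^2A_j.$$

Let $\beta,\beta'$ be two of the slopes that differ only in the $j$-th sign, and let $P,P'$ be the laws of the sample. Then
$$(\sigma_\beta^2-\sigma_{\beta'}^2)^2=\langle B(\beta-\beta'),\beta+\beta'\rangle^2\le16\rho\varsigma^2u_j^2A_j.$$
The formula for the Kullback–Leibler divergence between two normal laws, together with $\log x\le x-1$, gives
$$\mathrm{KL}(P,P')\le n\Big\{\frac{4u_j^2A_j}{2\sigma^2}+\frac{(\sigma_\beta^2-\sigma_{\beta'}^2)^2}{2\sigma^4}\Big\}\le Cnv_jA_j\le C.$$
The Bretagnolle–Huber inequality states that $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov [2009], Lemma 2.6). Since $(y-u_j)^2+(y+u_j)^2\ge2u_j^2$ for every real $y$, we obtain
$$\mathbb E_\beta\langle\check\beta-\beta,\psi_j\rangle^2+\mathbb E_{\beta'}\langle\check\beta-\beta',\psi_j\rangle^2\ge e^{-C}u_j^2.$$
Multiply by $\omega_j$, average over the signs and sum over $j\le m$. By (7), the average risk is at least $\frac12e^{-C}\rho\min(\theta_m,V_m)$. Take the supremum over $m$. The last claim follows from (3). ∎

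### Proof of the upper bound

Let $\Pi$ be the orthogonal projection onto $\mathbb R^k$, and let $G$ be the positive definite matrix of $\Pi\Gamma$ on $\mathbb R^k$. The Galerkin solution is $\beta_k:=G^{-1}\Pi\Gamma\beta$, with $\beta_0:=0$.

**LEMMA 1.** *For all $k\ge0$ we have $\|\beta_k\|\le C$ and $\|\beta_k-\beta\|_\omega^2\le C\theta_{k+1}$. For $1\le j\le k$ we have $\|G^{-1}\psi_j\|\le2d^3/\kappa_j$.*

*Proof.* Let $x\in\mathbb R^k$ and $y:=\Gamma x-Gx$. Then $y\perp\mathbb R^k$, so $\langle\Gamma y,y\rangle\le d\kappa_{k+1}\|y\|^2$. The Cauchy–Schwarz inequality for the form $\langle\Gamma\cdot,\cdot\rangle$ gives
$$\|y\|^4=\langle\Gamma x,y\rangle^2\le\|Gx\|\,\|x\|\cdot d\kappa_{k+1}\|y\|^2\le d\,\|Gx\|\,\|x\|_\lambda\|y\|^2.$$
Since also $\|Gx\|\le d\|x\|_\lambda$, we get $d^{-2}\|x\|_\lambda^2\le\|Gx\|^2+\|y\|^2\le2d\|Gx\|\,\|x\|_\lambda$. That is,
$$\|x\|_\lambda\le2d^3\|Gx\|.\tag{8}$$
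With $K:=\mathrm{diag}(\kappa_1,\dots,\kappa_k)$, this says $\|KG^{-1}\|\le2d^3$. Transposing gives the last claim.

Now write $\beta_k-\beta=x-f$, where $f:=\beta-\Pi\beta$ and $x:=G^{-1}\Pi\Gamma f$. By A.1, $\|f\|_\omega^2\le\rho\theta_{k+1}$. By (8) and A.1,
$$\|x\|_\lambda^2\le C\|f\|_\lambda^2\le C\lambda_{k+1}/\gamma_{k+1}.$$
As $\omega/\lambda$ and $1/\lambda$ are non-decreasing, it follows that $\|x\|_\omega^2\le C\theta_{k+1}$ and $\|x\|^2\le C$. ∎

**LEMMA 2.** *Let $1\le k\le n/8$ and $h:=\hat\beta_k-\beta_k$. Then*
$$\mathbb E\bigg[\Big(\frac{\|h\|_\omega^2}{1+\|h\|^2}\Big)^3\bigg]\le C\,V_k^3.$$

*Proof.* By Minkowski's inequality it suffices to bound the third moment of $h_j^2/(1+\|h\|^2)$ by $Cv_j^3$ for each $j\le k$. Fix $j$, and put
$$T:=(Y-U^\top\beta_k,\,-U)\in\mathbb R^{k+1},\qquad z:=(1,h),$$
so that (4) reads $\sum_iW^{(i)}T^{(i)\top}z=0$. We have $\mathrm{Cov}(T)\preceq CI$, because $\mathrm{Var}(Y)\le\sigma^2+d\rho$, $\mathrm{Cov}(U)\preceq(d+\varsigma^2)I$ and $\|\beta_k\|\le C$.

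*Step 1: an instrument for the $j$-th coordinate.* Let $x:=G^{-1}\psi_j$. By Lemma 1,
$$\alpha^2:=\mathrm{Var}(x^\top W)=\langle x,\psi_j\rangle+\frac{\varsigma^2}{\ell_0}\|x\|^2\le Cnv_j.$$
Complete $w_1:=x^\top W/\alpha$ to $k$ linear forms $w_1,\dots,w_k$ in $W$ that are independent and standard normal. Gaussian regression gives
$$T=\sum_{l=1}^kw_lc_l+R,\qquad c_l:=\mathbb E[w_lT],$$
where $R$ is centred Gaussian and independent of $W$, with $\mathrm{Cov}(R)\preceq\mathrm{Cov}(T)\preceq CI$. Since $\mathbb E[WU^\top]=G$ and $\mathbb E[WY]=G\beta_k$, we have $c_1=(0,-\psi_j)/\alpha$.

*Step 2: one equation determines $h_j$.* Stack the $n$ observations into vectors $\mathbf w_l\in\mathbb R^n$ and $n\times(k+1)$ matrices $\mathbf T,\mathbf R$. Then (4) becomes
$$\mathbf w_l^\top\mathbf Tz=0,\qquad l=1,\dots,k.\tag{9}$$
Let $\mathbf q$ be the component of $\mathbf w_1$ orthogonal to $\mathbf w_2,\dots,\mathbf w_k$. Then $\|\mathbf q\|^2$ has the $\chi^2_\nu$ law with $\nu=n-k+1$. By (9),
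$$0=\mathbf q^\top\mathbf Tz=-\|\mathbf q\|^2h_j/\alpha+\mathbf q^\top\mathbf Rz.$$
Therefore
$$h_j=\frac{\alpha}{\|\mathbf q\|}\,\zeta^\top z,\qquad\text{where }\zeta:=\mathbf R^\top\mathbf q/\|\mathbf q\|.\tag{10}$$

*Step 3: the other equations confine $z$ to a plane.* Almost surely the equations (9) are linearly independent. Those with $l\ge2$ therefore define a two-dimensional subspace of $\mathbb R^{k+1}$ that contains $z$. Let $P$ be the orthogonal projection onto it. As $\|z\|^2=1+\|h\|^2$, identity (10) yields
$$\frac{h_j^2}{1+\|h\|^2}\le\frac{\alpha^2\,\|P\zeta\|^2}{\|\mathbf q\|^2}.\tag{11}$$

Condition on $\mathbf w_1,\dots,\mathbf w_k$. Then $\zeta$ is $N(0,\mathrm{Cov}(R))$. Because $\mathbf q\perp\mathbf w_l$ for $l\ge2$, it is independent of $(\mathbf R^\top\mathbf w_l)_{l\ge2}$, and these vectors determine $P$. Since $P$ has rank two, the conditional mean of $\|P\zeta\|^6$ is at most $C$. Finally,
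$$\mathbb E\|\mathbf q\|^{-6}=\frac1{(\nu-2)(\nu-4)(\nu-6)}\le\Big(\frac4n\Big)^3,$$
because $\nu-6\ge n-6k\ge n/4$. So the right-hand side of (11) has third moment at most $C(\alpha^2/n)^3\le Cv_j^3$. ∎

*Proof of the theorem.* For $t\ge3$ put
$$h^{(t)}:=\hat\beta_{k_t}-\beta_{k_t},\qquad Q_t:=\frac{\|h^{(t)}\|_\omega^2}{r\,(1+\|h^{(t)}\|^2)}.$$
By (5) and Lemma 2, $\mathbb EQ_t^3\le C$. (If $k_t=0$, then $Q_t=0$.)

Let $M$ be the minimum value in (6). Since $\|\beta_k\|\le C$, we have $2^{\hat t}(1+\|h^{(\hat t)}\|^2)\le CM$. Hence, by Lemma 1 and (5),
$$\|\hat\beta-\beta\|_\omega^2\le2rQ_{\hat t}\big(1+\|h^{(\hat t)}\|^2\big)+C2^{\hat t}r\le CrM\Big(1+\sum_{t\ge3}2^{-t}Q_t\Big).$$
The last factor has second moment at most $C$. By the Cauchy–Schwarz inequality, it remains to show that $\mathbb EM^2\le C$.

If $\|h^{(t)}\|\le1$, then $M\le C_12^t$ for a constant $C_1$, again because $\|\beta_k\|\le C$. If $\|h^{(t)}\|>1$, then $Q_t\ge2^{t-1}$ by the last inequality in (5). Markov's inequality therefore gives $\mathbb P(M>C_12^t)\le C8^{-t}$ for every $t\ge3$. Thus
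$$\mathbb EM^2\le C+C\sum_{t\ge3}4^t8^{-t}\le C.$$
This proves the bound $Cr$, and (3) gives $r\le2\delta^*$. ∎

### Proof of the counterexample

Assumption A.1 and the growth condition are clear. The ratio $\max(V_m',V_m'')/\theta_m$ starts at $1/n$ and increases to infinity, by a factor of at most $\sqrt2(1+e)<6$ at each step. The minimiser $m^*$ is either the last index at which the ratio is at most $1$, or the next index. So A.2′ holds with $\Delta\ge1/6$. For $L=2$ and $m=m^*$, this balance reads $n\lambda_m\sim\sqrt m$. Hence, as $n\to\infty$,
$$m\sim\log n,\qquad n\lambda_m\sim\sqrt{\log n}.$$

Let $K:=\mathrm{diag}(\kappa_1,\dots,\kappa_m)$. We have $\hat G=S-S'$, where $S$ and $S'$ are the empirical second moment matrices of $(Z_1+Z_2)/2$ and $(Z_1-Z_2)/2$. These two vectors are independent, with laws $N(0,K+I/2)$ and $N(0,I/2)$. As $Y=\varepsilon$ is independent of the panel,
$$\mathbb E\|\tilde\beta\|^2=\frac1n\,\mathbb E\Big[\mathrm{tr}\big(\hat G^{-1}S\hat G^{-1}\big)\,\mathbf 1\{\|\hat G^{-1}\|\le n\}\Big].\tag{12}$$

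In the $n\times m$ data matrix that defines $S'$, write $\chi/2$ for the squared distance of the last column from the span of the others. Then $\chi$ has the $\chi^2_\nu$ law with $\nu=n-m+1$. It is independent of the other columns and of the projection of the last column onto their span. Therefore
$$\hat G=H-\eta\,\psi_m\psi_m^\top,\qquad\eta:=\frac{\chi-\nu}{2n},$$
with $\eta$ independent of $(H,S)$.

We have $\mathbb EH=K$, and the entries of $H$ and $S$ have variance $O(1/n)$. In the Frobenius norm,
$$\mathbb E\|K^{-1/2}HK^{-1/2}-I\|_F^2\le\frac C{n\lambda_m}\to0,\qquad\mathbb E\|S-K-I/2\|_F^2\le\frac{Cm^2}n\to0.$$
So for large $n$ the event $\mathcal E:=\{K/2\preceq H\preceq2K,\ S\succeq I/4\}$ has probability at least $1/2$.

On $\mathcal E$, regard the smallest eigenvalue of $\hat G$ as a function of $\eta$. It is 1-Lipschitz, at least $\kappa_m/2\ge2/n$ at $\eta=0$, and at most $0$ at $\eta=2\kappa_m$. It therefore lies in $[1/n,2/n]$ on a subinterval of $[0,2\kappa_m]$ of length at least $1/n$. There the indicator in (12) equals one and the trace is at least $n^2/16$.

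By Stirling's formula and $\log(1+u)\ge u-u^2/2$, the density of $\chi$ at $\nu+y$ is at least $c\nu^{-1/2}e^{-y^2/(4\nu)}$ for $0\le y\le\nu$. So for large $n$ the density of $\eta$ on $[0,2\kappa_m]$ is at least $c\sqrt n\,e^{-8n\lambda_m}$. Inserting these bounds into (12) gives
$$\mathbb E\|\tilde\beta\|^2\ \ge\ \frac1n\cdot\frac12\cdot\frac{n^2}{16}\cdot\frac1n\cdot c\sqrt n\,e^{-8n\lambda_m}\ \ge\ c\sqrt n\,e^{-C\sqrt{\log n}}\ \longrightarrow\ \infty.\qquad∎$$
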